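# Strong consistency of a nearest neighbor classifier for spatial data without mixing conditions

Claude

*Autonomous unpublished manuscript*

**Abstract** A stationary random field of features and labels is observed at the lattice points of a dilated convex body $nK$, and the labels on the next layer of sites are to be predicted. We prove that if the boundary of $K$ is curved, then a $k$-nearest neighbor rule applied to quantized patches is almost surely asymptotically as accurate as the best classifier that knows the law of the field. This holds for every stationary ergodic field, with no mixing condition and no density. If $K$ has a flat face, as rectangles and intervals do, no classifier has this property. For piecewise analytic windows, this decides exactly when universal strong consistency is possible. For balls we also obtain a polynomial generalization bound that is uniform over all stationary fields.

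**Keywords** Bayes rule · spatial data · ergodic random field · $k$-nearest neighbor rule · universal consistency · local smoothing.

**Mathematics Subject Classification (2010)** 62H11 · 62H30 · 62G20 · 60G60 · 42B25

## 1 Introduction

Land cover mapping, soil surveys and disease mapping lead to a common task: labels recorded on one region must be predicted beyond it, from a single realization of a dependent field. Younso, Kanaya and Azhari [24] show that the $k$-nearest neighbor rule, trained on a growing rectangle of $\mathbb Z^N$, keeps the consistency that Stone [21] proved for i.i.d. data. They assume a density, a polynomial $\alpha$-mixing rate and, for strong consistency, $\beta$-mixing. Mixing also underlies [1,3,23] and the recent generalization bounds of [22]. Such conditions can be more restrictive than they look. For instance, for $N\ge2$, a stationary field that is $\beta$-mixing over arbitrary pairs of index sets is finitely dependent [5]. Moreover, the target in [24] is the Bayes risk of a single site, although nearby labels often allow a much smaller error. We ask whether mixing can be dropped altogether, and whether the dependence can be fully exploited.

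Results for time series suggest a negative answer. If the test pair is independent of the data, no classifier is consistent for all stationary ergodic sequences [17]. If it is the next observation, its conditional law cannot be universally estimated with probability one [2,18]. The known positive results give convergence in probability or let the sample grow into the past [16], or they average the error over all earlier predictions [9]. For random fields, [7] proves universality for the expected loss averaged over a scan of the whole region.

We show that for $N\ge 2$ the answer depends on the shape of the observed region. To see why, let $F$ be a stationary field on the plane and $A_rF$ its mean over the circle of radius $r$. The spectral theorem and the decay of the Bessel functions $J_0$ and $J_0'$ give
$$
\mathbb E(A_{r+1}F-A_rF)^2\le \sup_{t\ge0}\big(J_0((r+1)t)-J_0(rt)\big)^2\,\mathbb EF(0)^2\le \frac Cr\,\mathbb EF(0)^2 .
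$$
Whatever the dependence, two adjacent circles agree as well as two independent samples of size $r$. Two adjacent squares need not agree at all. Since $\sum 1/r$ diverges, this bound does not give almost sure results, and the local smoothing estimate of [15] supplies the missing power. The analysis descends from the spherical maximal theorems [20,4,19] and their ergodic versions [10,13].

Let $\{(X_j,Y_j)\}_{j\in\mathbb Z^N}$ be a strictly stationary field with $Y_j\in\{0,1\}$. The features $X_j$ lie in $\mathbb R^d$ or, more generally, in a separable metric space. Let $K\subset\mathbb R^N$ be compact and convex, with $0$ in its interior, and put
$$
\mathcal I_n=nK\cap\mathbb Z^N,\qquad \Lambda_n=\mathcal I_{n+1}\setminus\mathcal I_n,\qquad D_n=\{(X_i,Y_i):i\in\mathcal I_n\}.
$$
A classifier gives each site $j$ of the layer $\Lambda_n$ a label $g_n(j)=g_n(j,X_j;D_n)$. Its error frequency and error probability are
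$$
\hat L_n=\frac1{|\Lambda_n|}\sum_{j\in\Lambda_n}\mathbb 1_{\{g_n(j)\ne Y_j\}},\qquad L_n=\mathbb E(\hat L_n\mid D_n).
$$
Averages over an empty layer are set to zero.

For $S\subset\mathbb Z^N\setminus\{0\}$, let $L^*(S)$ be the Bayes risk for predicting $Y_0$ from $X_0$ and $(X_u,Y_u)_{u\in S}$. The usual Bayes risk is $L^*=L^*(\emptyset)$. When the law of the field is known, the smallest possible value of $\mathbb EL_n$ is
$$
L_n^*=\frac1{|\Lambda_n|}\sum_{j\in\Lambda_n}L^*(\mathcal I_n-j)\le L^* .
$$
We call a classifier *strongly consistent* if $\limsup(L_n-L_n^*)\le0$ with probability one. The definition is one-sided because a favorable sample can push $L_n$ below $L_n^*$. For i.i.d. data it is the usual definition.

We now define the rule. Fix a constant $b$ and measurable quantizers $q_m$ of the feature space such that $q_m$ takes at most $b^m$ values, $q_m$ is a function of $q_{m+1}$, and together they generate the Borel $\sigma$-algebra. Truncated dyadic grids will do in $\mathbb R^d$. Let $B_m=\{-m,\dots,m\}^N$. The *mask* of a site $j\in\Lambda_n$ is $S_j=\{u\in B_m: j+u\in\mathcal I_n\}$, and its *patch* of order $m$ is
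$$
\Pi_j^m=\Big(q_m(X_j),\ S_j,\ \big(q_m(X_{j+u}),Y_{j+u}\big)_{u\in S_j}\Big).
$$
Matching masked patches is an idea from texture synthesis [8]; a version of it is analyzed under mixing in [14].

Put any metric on the finite set of patches. For a patch $a$, let $\varphi_n(a)$ be the majority label among the $k$ sites of $\Lambda_{n-1}$ whose patches are nearest to $a$. All sites tied with the $k$-th one also vote, and a tied vote gives $0$. The rule is
$$
g_n(j)=\varphi_n(\Pi_j^m),\qquad j\in\Lambda_n, \tag{1}
$$
where $m=m(n)$ and $k=k(n)$ satisfy
$$
m\to\infty,\qquad \frac{m^{N+1}}{\log n}\to0,\qquad \limsup\frac{\log k}{\log n}<N-1. \tag{2}
$$
Unlike the rule in [24], this rule is smoothed by quantization. At most sites it acts as a partitioning rule, and $k=1$ is allowed. We write $\bar\varphi_n$ for the rule built in the same way from $q_m(X_j)$ alone. For any map $\varphi$ from patches to $\{0,1\}$, we write $\hat L_l(\varphi)$ for the fraction of sites $j\in\Lambda_l$ with $\varphi(\Pi_j^m)\ne Y_j$.

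## 2 Conditions on the field and on the window

The field is *ergodic* if every event invariant under all translations of $\mathbb Z^N$ has probability $0$ or $1$. We need no other condition on the dependence.

Let $\rho(z)=\inf\{t>0:z\in tK\}$, so that $\Lambda_n=\{j:n<\rho(j)\le n+1\}$. Let $\sigma$ be the probability measure on $\partial K$ defined by
$$
\int_{\mathbb R^N}f(z)\,dz=N\operatorname{vol}(K)\int_0^\infty r^{N-1}\int_{\partial K}f(rx)\,\sigma(dx)\,dr. \tag{3}
$$
It is equivalent to surface measure. Let $U$ be the set of points $x\in\partial K$ such that $\partial K$ is $C^\infty$ near $x$ and has at least one nonzero principal curvature at $x$. We say that $K$

- is *curved* if $\sigma(U)=1$;
- is *everywhere curved* if $U=\partial K$;
- has a *flat face* if some supporting hyperplane has positive $\sigma$-measure.

For $N=1$, every $K$ has a flat face.

We call $K$ *piecewise analytic* if, up to a $\sigma$-null set, $\partial K$ is a countable union of connected, relatively open, real analytic pieces. On each piece, the second fundamental form vanishes either identically or on a null set. Hence such a body is either curved or has a flat face.

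For curved $K$, $x\in U$ and $\tau>0$, define
$$
H(x,\tau)=\{u\in\mathbb Z^N:\langle\nabla\rho(x),u\rangle\le-\tau\},\qquad
L_K^*=\int_{U}\int_0^1L^*\big(H(x,\tau)\big)\,d\tau\,\sigma(dx).
$$
The half-space $H(x,\tau)$ is the limiting shape of the training region as seen from the point $(n+\tau)x$.

## 3 Preliminary lemmas and main results

We use two known results. The first is the local smoothing estimate of Mockenhaupt, Seeger and Sogge.

**Lemma 1** *Let $\mathcal G$ be a bounded subset of $C^\infty([-2s_0,2s_0])$ on which $|g''|$ is bounded below by a positive constant. There are $C$ and an integer $\kappa\ge1$ such that*
$$
\Big\|\int f\big(z+t(s,g(s))\big)\psi(s)\,ds\Big\|_{L^4(\mathbb R^2\times[1/2,4],\,dz\,dt)}\le C\|\psi\|_{C^\kappa}\,\lambda^{-1/3}\|f\|_{4}
$$
*for all $g\in\mathcal G$, all smooth $\psi$ supported in $[-s_0,s_0]$, all $\lambda>0$, and all Schwartz functions $f$ whose Fourier transform vanishes on $\{|\xi|<\lambda\}$.*

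See [15, Section 6], which gives any exponent below $3/8$ in place of $1/3$. The constant depends only on a lower bound for the curvature and on finitely many derivatives. The reduction from hypersurfaces to plane curves used below goes back to [19].

**Lemma 2** *Let $\{V_j\}$ be a bounded stationary ergodic real field. With probability one, $R^{-N}\sum_{j\in RQ}V_j\to\operatorname{vol}(Q)\,\mathbb EV_0$ as $R\to\infty$, for every axis-parallel box $Q$ with rational vertices.*

For boxes with a vertex at the origin this is the multiparameter ergodic theorem [12, Chapter 6]. The general case follows by inclusion and exclusion.

Our main result is the universal strong consistency of the rule (1).

**Theorem 1** *Suppose that $K$ is curved and that (2) holds. For every stationary ergodic field, $L_n^*\to L_K^*$, and the rule (1) satisfies*
$$
\limsup_{n\to\infty}L_n=\limsup_{n\to\infty}\hat L_n=L_K^*\quad\text{with probability one.}
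$$
*Moreover, $L_n$ and $\hat L_n$ converge to $L_K^*$ in mean.*

The rule $\bar\varphi_n$ needs no labels near the test site, so it can be applied far outside the window. There it does at least as well as the Bayes risk considered in [24].

**Theorem 2** *Under the assumptions of Theorem 1, for every $\theta\in[0,1)$,*
$$
\limsup_{n\to\infty}\ \max_{n\le l\le n+n^\theta}\hat L_l(\bar\varphi_n)\le L^*\quad\text{with probability one.}
$$

The next theorem compares training error with test error. It does not even require ergodicity.

**Theorem 3** *Suppose that $K$ is everywhere curved. There are $C,c>0$ and $n_0$, depending only on $K$ and $b$, such that for every stationary field, all $m\ge1$, $n\ge n_0$ and integers $1\le h\le n$,*
$$
\mathbb E\max_{n\le l<n+h}\ \max_\varphi\big|\hat L_l(\varphi)-\hat L_{n-1}(\varphi)\big|\le e^{Cm^{N+1}}\Big(\frac hn\Big)^c ,
$$
*where $\varphi$ ranges over all maps from patches of order $m$ to $\{0,1\}$.*

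No such uniform bound holds between $\hat L_n(\varphi)$ and its expectation, because the field may be constant on regions much larger than the window. We have not tried to optimize $c$. Finally, the condition on $K$ cannot be removed.

**Theorem 4** *Suppose that $K$ has a flat face. There is $c>0$ such that, for every classifier, some stationary ergodic field with real features has $L^*=L_n^*=0$ and*
$$
\limsup_{n\to\infty}\hat L_n\ge\limsup_{n\to\infty}L_n\ge c\quad\text{with probability one.}
$$
*The same conclusion holds with $c=1/2$ for all polytopes, and for a set of convex bodies that is residual in the Hausdorff metric.*

**Corollary 1** *Let $K$ be piecewise analytic and let the features lie in $\mathbb R^d$. A classifier that is strongly consistent for all stationary ergodic fields exists if and only if $K$ has no flat face. In that case (1) is such a classifier.*

Strictly convex bodies with $C^1$ boundary also form a residual set [11]. By Theorem 4, strict convexity alone is therefore not enough, and Corollary 1 needs some regularity assumption. We do not classify all convex bodies.

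## 4 Examples

*Windows.* For $N\ge2$, balls and ellipsoids are everywhere curved. The $\ell^p$ balls with $1<p<\infty$ and finite intersections of balls are curved. Rectangles, half-discs and cylinders with flat ends have flat faces.

*A disc and a square.* Take $N=2$, constant features, and $Y_j=W_{j_1}+\epsilon_j \bmod 2$. Here the $W_i$ are fair bits, the $\epsilon_j$ are Bernoulli with parameter $p<1/2$, and all are independent. The field is ergodic, it is not $\alpha$-mixing, and $L^*=1/2$. For a disc, almost every $H(x,\tau)$ contains infinitely many sites of the column $j_1=0$ and so determines $W_0$. Thus $L_K^*=p$, and the rule (1) attains this value. For $K=[-1,1]^2$ and $\varphi\equiv0$, on the other hand,
$$
\hat L_n(\varphi)-\hat L_{n-1}(\varphi)=\frac{1-2p}4\,(W_{n+1}+W_{-n-1}-W_n-W_{-n})+o(1),
$$
so the conclusion of Theorem 3 fails for a single fixed classifier.

*Gaussian features.* The simulations of [24] use Gaussian features with exponentially decaying covariance and labels that are a function of the features. Such a field stays ergodic however slowly its covariance tends to zero. On a curved window, Theorem 1 gives $L_n\to0$ with probability one for all these covariances.

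*A fully observed image.* In remote sensing the features are often known everywhere. Taking $X_j$ to be the whole image seen from $j$, Theorem 1 gives the optimal error given the entire image and all the labels in the window.

## 5 Proofs

The constants $C,c>0$ may change from line to line. They may depend on $K$, on $b$ and on cutoffs that have been fixed, but never on the field. For smooth $\chi$ on $\mathbb R^N$, put
$$
A_r^\chi f(z)=\int_{\partial K}f(z+rx)\chi(x)\,\sigma(dx).
$$
The *spectrum* of a function is the support of its Fourier transform. In Lemmas 3 and 4, $U_0$ is a fixed compact subset of $U$, and $\|\cdot\|$ is the $C^\kappa$ norm, with $\kappa\ge 1$ depending on $U_0$.

**Lemma 3** *Let $\chi$ vanish on $\partial K\setminus U_0$. Let $R>0$ and $\lambda\ge1$, and let $G$ be a bounded stationary field on $\mathbb R^N$ whose paths have spectrum in $\{\lambda/(2R)\le|\xi|\le2\lambda/R\}$. Then*
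$$
\Big(\mathbb E\sup_{R/2\le r\le4R}|A_r^\chi G(0)|^4\Big)^{1/4}\le C\|\chi\|\,\lambda^{-1/12}\big(\mathbb E|G(0)|^4\big)^{1/4}.
$$

**Proof** By scaling we may take $R=1$. Let $f$ be a Schwartz function with spectrum in $\{\lambda/4\le|\xi|\le4\lambda\}$. We first show that
$$
\|A_t^\chi f\|_{L^4(\mathbb R^N\times[1/2,4])}\le C\|\chi\|\lambda^{-1/3}\|f\|_4. \tag{4}
$$
Using a finite partition of unity, we may assume that $\chi$ is supported near a point $x_0\in U$. Choose a tangent vector $v_0$ at $x_0$ with nonzero normal curvature, and a complement $\mathcal T$ of $v_0$ in the tangent space. Choose also a basis $v_1,\dots,v_N$ of $\mathbb R^N$ made of vectors that are not tangent at $x_0$. A smooth partition of unity in frequency gives $f=\sum_{i=1}^Nf_i$, where $\|f_i\|_4\le C\|f\|_4$ and $|\langle\xi,v_i\rangle|\ge c\lambda$ on the spectrum of $f_i$.

Fix $i$. Near $x_0$, the boundary consists of the points $x_0+y+sv_0+g_y(s)v_i$ with $y\in\mathcal T$ and $s$ small. Here $g_y(s)$ is smooth in $(y,s)$ and $|g_y''|\ge c$. Hence
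$$
A_t^\chi f_i(z)=\iint f_i\big(z+t(x_0+y)+t(sv_0+g_y(s)v_i)\big)\psi_y(s)\,ds\,dy,\qquad \|\psi_y\|\le C\|\chi\|,
$$
with no integral in $y$ when $N=2$. Apply Minkowski's inequality in $y$. Translating $z$ by $t(x_0+y)$ does not change the $L^4$ norm, so that term may be removed. What remains acts on each plane parallel to $v_0$ and $v_i$. The restriction of $f_i$ to such a plane has no spectrum in the disc of radius $c\lambda$. Lemma 1 and Fubini's theorem give (4).

Next,
$$
\partial_tA_t^\chi f=\sum_{i=1}^NA_t^{x_i\chi}(\partial_if), \tag{5}
$$
and $\|\partial_if\|_4\le C\lambda\|f\|_4$ by Bernstein's inequality. On $[1/2,4]$ we have $\sup|u|^4\le\int|u|^4+4\int|u|^3|u'|$. With Hölder's inequality, (4) and (5) therefore give
$$
\Big\|\sup_{1/2\le t\le4}|A_t^\chi f|\Big\|_4\le C\|\chi\|\lambda^{-1/12}\|f\|_4. \tag{6}
$$

We finish by transference, as in [6]. Let $\vartheta\ne0$ be a Schwartz function with spectrum in the unit ball. For $T\ge4$, (6) applies to $f=G\,\vartheta(\cdot/T)$. Uniformly in $t$,
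$$
A_t^\chi f(z)=\vartheta(z/T)A_t^\chi G(z)+O\big(T^{-1}(1+|z|/T)^{-N}\big).
$$
Take norms in $L^4(d\mathbb P\,dz)$, use stationarity, divide by $T^{N/4}\|\vartheta\|_4$ and let $T\to\infty$. □

We now pass to the lattice. Let $\Psi(x,\tau)$ be a smooth compactly supported function on $\mathbb R^N\times\mathbb R$ that vanishes when $x\in\partial K\setminus U_0$ or $\tau\notin[-1,2]$. For $n\ge2$, put
$$
w_n(z)=\frac{\Psi\big(z/\rho(z),\rho(z)-n\big)}{N\operatorname{vol}(K)\rho(z)^{N-1}},\qquad T_n(\Psi,V)=\sum_jw_n(j)V_j,\qquad \bar\Psi=\iint\Psi\,d\sigma\,d\tau,
$$
with $w_n(0)=0$. We write $\max_{R,\varepsilon}$ for the maximum over integers $l,l'\in[R,3R]$ with $|l-l'|\le\varepsilon R$. Let $c_0=1/(24N+12)$.

**Lemma 4** *Let $\{V_j\}$ be stationary with $|V_j|\le1$.*

(a) *For $R\ge2$ and $0<\varepsilon\le1$, $\ \mathbb E\max_{R,\varepsilon}|T_l(\Psi,V)-T_{l'}(\Psi,V)|\le C\|\Psi\|\varepsilon^{c_0}$.*

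(b) *$|T_n(\Psi,1)-\bar\Psi|\le C\|\Psi\|n^{-c_0}$.*

(c) *If $V$ is ergodic, then $T_n(\Psi,V)\to\bar\Psi\,\mathbb EV_0$ with probability one.*

Part (c) is a lattice form of the ergodic theorems of [10,13].

**Proof** We may assume $\|\Psi\|=1$. Fix $s\in(0,1/2]$ and a continuous probability density $\zeta\le Cs^{-N}$ supported in $[0,s]^N$. Let $Z$ be uniform on $[0,1)^N$ and independent of $V$, and set
$$
F(z)=\sum_jV_j\,\zeta(z+Z-j).
$$
This field is stationary on $\mathbb R^N$, uniformly continuous and bounded by $Cs^{-N}$. By (3),
$$
\tilde T_n:=\int w_nF=\int_{-1}^2A_{n+\tau}^{\Psi(\cdot,\tau)}F(0)\,d\tau. \tag{7}
$$
We also have $\tilde T_n=\sum_jV_j\int w_n(j+y-Z)\zeta(y)\,dy$. The function $w_n$ has Lipschitz constant $O(n^{1-N})$, and only $O(n^{N-1})$ sites contribute to the sum. Therefore
$$
|T_n-\tilde T_n|\le Cs\quad\text{for all $n\ge 2$, on the event }\{Z\in[0,s]^N\}. \tag{8}
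$$
This event has probability $s^N$ and is independent of $V$.

Let $\Phi$ be a real Schwartz function whose Fourier transform equals $1$ for $|\xi|\le1$ and $0$ for $|\xi|\ge2$. Put $\Phi_t(z)=t^N\Phi(tz)$. Then, with uniform convergence,
$$
F=F*\Phi_{1/R}+\sum_{\lambda=2,4,8,\dots}F_{\lambda,R},\qquad F_{\lambda,R}=F*(\Phi_{\lambda/R}-\Phi_{\lambda/(2R)}). \tag{9}
$$
Lemma 3 applies to $F_{\lambda,R}$ and to its partial derivatives, which are bounded by $Cs^{-N}$ and $Cs^{-N}\lambda/R$ respectively. Below, $\chi=\Psi(\cdot,\tau)$ for a fixed $\tau$.

(a) Consider the expected supremum of $|A_r^\chi F(0)-A_{r'}^\chi F(0)|$ over $r,r'\in[R/2,4R]$ with $|r-r'|\le\varepsilon R$. The first term of (9) has gradient at most $Cs^{-N}/R$, so it contributes at most $Cs^{-N}\varepsilon$. By Lemma 3 and (5), the term $F_{\lambda,R}$ contributes at most $Cs^{-N}\lambda^{-1/12}\min(1,\varepsilon\lambda)$. The total is at most $Cs^{-N}\varepsilon^{1/12}$. Integrating in $\tau$ and conditioning on the event in (8), we get
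$$
\mathbb E\max_{R,\varepsilon}|T_l-T_{l'}|\le C\big(s+s^{-2N}\varepsilon^{1/12}\big).
$$
Take $s=\varepsilon^{c_0}/2$.

(b) If $V\equiv1$, then $F$ is $\mathbb Z^N$-periodic with mean $1$. Take $R=n$. Then $F*\Phi_{1/R}=1$, and $F_{\lambda,R}=0$ for $\lambda\le n$. Lemma 3 gives $\mathbb E|\tilde T_n-\bar\Psi|\le Cs^{-N}n^{-1/12}$. Conclude as in (a), with $\varepsilon=1/n$.

(c) Let $R$ run through the powers of $2$. For fixed $\lambda$, the multipliers defining $F_{\lambda,R}$ are uniformly bounded and their supports have bounded overlap. The spectral theorem gives $\sum_R\mathbb E|F_{\lambda,R}(0)|^2\le Cs^{-2N}$, and hence $\sum_R\mathbb E|F_{\lambda,R}(0)|^4\le Cs^{-4N}$. By Lemma 3 and Minkowski's inequality,
$$
\Big(\sum_R\mathbb E\sup_{R/2\le r\le4R}\big|A_r^\chi(F-F*\Phi_{1/R})(0)\big|^4\Big)^{1/4}\le Cs^{-N}\sum_\lambda\lambda^{-1/12}<\infty .
$$
So these suprema tend to zero almost surely.

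By Lemma 2, almost surely $F(R\,\cdot)\to\mathbb EV_0$ in the weak-star topology of $L^\infty(\mathbb R^N)$. Hence $(F*\Phi_{1/R})(Rz)=\int F(Ry)\Phi(z-y)\,dy$ tends to $\mathbb EV_0$, uniformly for $z$ in compact sets. Thus $A_r^\chi F(0)\to\mathbb EV_0\int\chi\,d\sigma$ almost surely as $r\to\infty$. By (7), Fubini's theorem and dominated convergence, $\tilde T_n\to\bar\Psi\,\mathbb EV_0$ almost surely. Now (8) and independence give $\limsup|T_n-\bar\Psi\,\mathbb EV_0|\le Cs$ almost surely. Let $s\to0$. □

Let $P_n^m$ be the empirical distribution of $(\Pi_j^m,Y_j)$ over $j\in\Lambda_n$. This pair takes at most $e^{Cm^{N+1}}$ values. A value $a$ specifies a mask $S(a)\subset B_m\setminus\{0\}$, together with quantized features and labels on $S(a)\cup\{0\}$. Let $V_j^a$ be the indicator that these features and labels occur on $j+(S(a)\cup\{0\})$. The field $V^a$ is stationary. The *type* of $j\in\Lambda_n$ is $(x_j,\tau_j)=(j/\rho(j),\rho(j)-n)$. Let $\nu$ be the product of $\sigma$ and Lebesgue measure on $(0,1)$.

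**Lemma 5** *Let $K$ be curved.*

(a) *$|\Lambda_n|\sim N\operatorname{vol}(K)n^{N-1}$, and the type of a uniformly chosen site of $\Lambda_n$ converges in law to $\nu$.*

(b) *For each $\eta>0$ there are $C,c,R_0$ such that, for every stationary field and all $m\ge1$, $R\ge R_0$ and $\varepsilon\ge1/R$,*
$$
\mathbb E\Big(\max_{R,\varepsilon}\|P_l^m-P_{l'}^m\|_1-\eta\Big)_+\le e^{Cm^{N+1}}\varepsilon^c .
$$
*If $K$ is everywhere curved, $\eta=0$ is allowed.*

(c) *For an ergodic field and fixed $m$, with probability one,*
$$
P_n^m(a)\to\nu\{(x,\tau):H(x,\tau)\cap B_m=S(a)\}\cdot\mathbb EV_0^a .
$$

**Proof** Fix a smooth $\chi$ with $0\le\chi\le1$, compactly supported in the open cone over $U$. We can make $\eta_0=\int(1-\chi)\,d\sigma$ as small as we like, and zero if $K$ is everywhere curved. Let $\omega:\mathbb R\to[0,1]$ be smooth, equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. Write $t_u=\tau+\langle\nabla\rho(x),u\rangle$. For $0<\delta\le1$ and $S\subset B_m\setminus\{0\}$, define
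$$
\Psi_S(x,\tau)=\chi(x)\,\omega\Big(\frac{1-\tau}\delta\Big)\prod_{u\in S}\omega\Big(\frac{-t_u}\delta\Big)\prod_{u\in B_m\setminus S}\omega\Big(\frac{t_u}\delta\Big),
$$
$$
\Psi^+(x,\tau)=\chi(x)\,\omega\Big(2+\frac\tau\delta\Big)\,\omega\Big(2+\frac{1-\tau}\delta\Big).
$$
These functions have $C^\kappa$ norm at most $C(m^{N+1}/\delta)^\kappa$. Since $t_0=\tau$,
$$
\sum_S\Psi_S\le\chi(x)\mathbb 1_{\{0<\tau\le1\}}\le\Psi^+ .
$$
The first inequality is an equality unless $|1-\tau|\le2\delta$ or $|t_u|\le2\delta$ for some $u\in B_m$. Hence
$$
\sum_S\bar\Psi_S\ge1-\eta_0-Cm^N\delta,\qquad \bar\Psi^+\le1+2\delta. \tag{10}
$$

Define $Q_n(a)=T_n(\Psi_{S(a)},V^a)$. Let $\tilde P_n$ be the measure that gives mass $(N\operatorname{vol}(K)\rho(j)^{N-1})^{-1}$ to $(\Pi_j^m,Y_j)$ for each $j\in\Lambda_n$. The indicators $V^a$ with a given mask sum to $1$, so $\|Q_n\|_1=\sum_ST_n(\Psi_S,1)$.

The unit cubes at the sites of $\Lambda_n$ are disjoint and lie in $\{|\rho-n|\le C\}$. By (3), this gives
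$$
\|\tilde P_n\|_1\le T_n(\Psi^+,1)+C_K\eta_0+C/n,
$$
where $C_K\ge1$ depends only on $K$. Together with (10) and Lemma 4(b), we obtain
$$
1-\Delta\le\|Q_n\|_1\le\|\tilde P_n\|_1\le1+\Delta,\qquad
\Delta=C_K\eta_0+e^{Cm^{N+1}}\big(\delta+\delta^{-\kappa}n^{-c_0}\big). \tag{11}
$$
Letting $n\to\infty$, then $\delta\to0$, then $\eta_0\to0$, we get $\|\tilde P_n\|_1\to1$. This is the first claim of (a). The second follows from Lemma 4(b), applied to test functions supported in $U\times(0,1)$, because this set has full $\nu$-measure.

Next we claim that
$$
\|P_n^m-Q_n\|_1\le4\Delta. \tag{12}
$$
For $j\in\Lambda_n$ with $x_j\in\operatorname{supp}\chi$, and for $u\in B_m$ with $m\le cn$, Taylor's formula and the homogeneity of $\rho$ give
$$
\rho(j+u)-n=\tau_j+\langle\nabla\rho(x_j),u\rangle+O(m^2/n).
$$
Suppose that $\delta\ge Cm^2/n$. Then $\Psi_S(x_j,\tau_j)>0$ forces $S_j=S$. It follows that $Q_n\le\tilde P_n$, and $\|\tilde P_n-Q_n\|_1\le2\Delta$ by (11). Normalizing $\tilde P_n$ moves it by at most $\Delta$, and the normalized measure is within $O(1/n)$ of $P_n^m$. This gives (12). If instead $\delta<Cm^2/n$, then $\Delta\ge1$ once the constant in (11) is large enough, and (12) follows from $\|Q_n\|_1\le1+\Delta$.

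In (b) we may assume $\varepsilon\le1$. Summing Lemma 4(a) over $a$ gives
$$
\mathbb E\max_{R,\varepsilon}\|Q_l-Q_{l'}\|_1\le e^{Cm^{N+1}}\delta^{-\kappa}\varepsilon^{c_0}.
$$
Combine this with (12), noting that $1/l\le\varepsilon$ for $l\ge R$. Choosing $8C_K\eta_0\le\eta$ and $\delta=\varepsilon^{c_0/(\kappa+1)}$ proves (b).

For (c), Lemma 4(c) gives $Q_n(a)\to\bar\Psi_{S(a)}\mathbb EV_0^a$ almost surely. We have $\bar\Psi_S\le\nu\{H\cap B_m=S\}$, and by (10) the differences sum to at most $\eta_0+Cm^N\delta$. Apply (12), and let $\delta$ and $\eta_0$ tend to zero along sequences. □

We also use the following fact, which holds for every window and every classifier:
$$
\limsup L_n\le\limsup\hat L_n\quad\text{with probability one.} \tag{13}
$$
Indeed, for $n\ge p$ we have $L_n\le\mathbb E(\sup_{l\ge p}\hat L_l\mid D_n)$. The right side tends to $\sup_{l\ge p}\hat L_l$ by martingale convergence. Now let $p\to\infty$.

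**Proof of Theorem 1** Fix $\theta\in[0,1)$ and put
$$
\Gamma_n=\max_{n\le l\le n+n^\theta}\big\|P_l^{m(n)}-P_{n-1}^{m(n)}\big\|_1 .
$$
A patch determines the patches of lower order, so these distances increase with the order. For $R$ a power of $2$, apply Lemma 5(b) with $\varepsilon=3R^{\theta-1}$ and with order $\max_{R<n\le2R}m(n)$. By (2),
$$
\mathbb E\Big(\max_{R<n\le2R}\Gamma_n-\eta\Big)_+\le R^{-c(1-\theta)+o(1)} .
$$
This is summable over $R$, and $\eta>0$ is arbitrary. Hence $\Gamma_n\to0$ almost surely.

If a patch occurs at least $k$ times in $\Lambda_{n-1}$, its voters are exactly the sites where it occurs. On such a patch, $\varphi_n$ minimizes the training error. The other patches occupy at most $ke^{Cm^{N+1}}$ sites, which is $o(|\Lambda_{n-1}|)$ by (2) and Lemma 5(a). Consequently, for any fixed map $\varphi$ on patches of a fixed order $m_0$, almost surely
$$
\hat L_n\le\hat L_{n-1}(\varphi_n)+\Gamma_n\le\hat L_{n-1}(\varphi)+o(1). \tag{14}
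$$

Let $\ell_{m_0}(S)$ be the Bayes risk for predicting $Y_0$ from $q_{m_0}(X_0)$ and $(q_{m_0}(X_u),Y_u)_{u\in S\cap B_{m_0}}$. Choose $\varphi$ to be the corresponding Bayes rule for each mask. By Lemma 5(c),
$$
\hat L_{n-1}(\varphi)\to\int\ell_{m_0}\big(H(x,\tau)\big)\,d\nu\quad\text{almost surely.}
$$
By martingale convergence, $\ell_{m_0}(S)\downarrow L^*(S)$ as $m_0\to\infty$. This also shows that $L^*(H(x,\tau))$ is measurable. Thus (14) yields
$$
\limsup\hat L_n\le L_K^*\quad\text{with probability one.} \tag{15}
$$

We now prove that
$$
\liminf L_n^*\ge L_K^*. \tag{16}
$$
The function $L^*(H(x,\tau))$ need not be continuous, so Lemma 5(a) does not apply directly. Let $J$ be uniform on $\Lambda_n$, let $Z$ be uniform on $[0,1)^N$ and independent of $J$, and put $\tilde x=(J+Z)/\rho(J+Z)$. Then $(\tilde x,\tau_J)$ converges in law to $\nu$. Moreover, by (3) and Lemma 5(a), the law of $\tilde x$ is at most $C\sigma$. Approximating in $L^1(\sigma)$ by continuous functions, we obtain
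$$
\mathbb E f(\tilde x)\mathbb 1_{\{t<\tau_J\le t'\}}\to(t'-t)\int f\,d\sigma \tag{17}
$$
for every bounded measurable $f$ and all $0\le t<t'\le1$.

Let $U_0\subset U$ be compact and suppose that $\tilde x\in U_0$. Euler's identity and Taylor's formula at $J+Z$ give $\langle\nabla\rho(\tilde x),J\rangle=\rho(J)+O(1/n)$. If $J+u\in\mathcal I_n$, convexity gives $\langle\nabla\rho(\tilde x),J+u\rangle\le n$. Hence
$$
\langle\nabla\rho(\tilde x),u\rangle\le-\tau_J+O(1/n).
$$
Fix an integer $p\ge3$. For large $n$ and $2\le i<p$, it follows that $\mathcal I_n-J\subset H(\tilde x,(i-1)/p)$ whenever $i/p<\tau_J\le(i+1)/p$. Since $L^*(S)$ decreases as $S$ grows, (17) gives
$$
\liminf L_n^*\ge\int_{U_0}\frac1p\sum_{i=2}^{p-1}L^*\Big(H\Big(x,\frac{i-1}p\Big)\Big)d\sigma\ge\int_{U_0}\int_0^{1-2/p}L^*\big(H(x,\tau)\big)\,d\tau\,d\sigma .
$$
Letting $p\to\infty$ and $U_0\uparrow U$ proves (16).

Finally, $L_n^*\le\mathbb EL_n=\mathbb E\hat L_n$. By (15), (16) and Fatou's lemma, all three sequences tend to $L_K^*$. By (13) and (15), the positive parts of $L_n-L_K^*$ and $\hat L_n-L_K^*$ tend to zero in mean, and therefore so do the negative parts. Convergence in mean gives almost sure convergence along a subsequence, so both upper limits equal $L_K^*$. □

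**Proof of Theorem 2** We have $\max_{n\le l\le n+n^\theta}\hat L_l(\bar\varphi_n)\le\hat L_{n-1}(\bar\varphi_n)+\Gamma_n$. As in (14), the right side is at most $\hat L_{n-1}(\varphi)+o(1)$, where $\varphi$ is the Bayes rule based on $q_{m_0}(X_0)$. By Lemma 5(c), this tends to $\ell_{m_0}(\emptyset)$ almost surely, and $\ell_{m_0}(\emptyset)\downarrow L^*$. □

**Proof of Theorem 3** For every $\varphi$, we have $|\hat L_l(\varphi)-\hat L_{n-1}(\varphi)|\le\|P_l^m-P_{n-1}^m\|_1$. Apply Lemma 5(b) with $\eta=0$, $R=n-1$ and $\varepsilon=h/R$. □

**Proof of Theorem 4** We build sparse stationary sets that now and then cover a fixed fraction of a layer. On these sets we place feature values that the classifier has not yet seen.

*Step 1: a geometric condition.* Fix $\gamma\in(0,1]$. For a finite nonempty $A\subset\mathbb R^N\setminus\{0\}$, call $n$ *$A$-good* if $\Lambda_n\ne\emptyset$ and at least $\gamma|\Lambda_n|$ of its sites satisfy $n<\langle a,j\rangle\le n+1$ for some $a\in A$. For an integer $r\ge1$, put
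$$
p(r,A)=\big(1-\exp(-2^{-r-N}/|A|)\big)^{|A|},
$$
and consider the following condition.

$(C_r)$ There are a set $A_r$ and a finite set $\mathcal N_r$ of $A_r$-good integers, all at least $r$, such that $(1-p(r,A_r))^{|\mathcal N_r|}\le2^{-r}$.

Suppose that $K$ has a flat face of $\sigma$-measure $\sigma_0$, lying in $\{\langle a,z\rangle=1\}$. On the cone over this face we have $\rho=\langle a,\cdot\rangle$, and the fraction of $\mathcal I_n$ in this cone tends to $\sigma_0$. For $\gamma<\sigma_0$, infinitely many $n$ are therefore $\{a\}$-good, and every $(C_r)$ holds.

For a polytope $P$ we have $\rho=\max_{a\in A}\langle a,\cdot\rangle$ with $A$ finite, so every $(C_r)$ holds with $\gamma=1$. Fix $r$ and a corresponding set $\mathcal N_r$. For all small $\delta>0$, every body $K$ with $P\subset K\subset(1+\delta)P$ has the same sets $\mathcal I_n$ as $P$ for $n\le1+\max\mathcal N_r$. These bodies include a neighborhood of $(1+\delta/2)P$. Since polytopes are dense, $(C_r)$ holds with $\gamma=1$ on a dense open set of bodies. Hence all the $(C_r)$ hold on a residual set.

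It remains to prove the conclusion with $c=\gamma/2$ when all the $(C_r)$ hold.

*Step 2: the sparse sets.* Put $n_r=1+\max\mathcal N_r$ and $t_r=2\max\{|j|:j\in\mathcal I_{n_r}\}$. For $a\in A_r$, let $z^\perp$ be the component of $z$ orthogonal to $a$, and define the plate
$$
\mathcal C_{r,a}=\{z:|\langle a,z\rangle|\le1,\ |z^\perp|\le t_r\}.
$$
Center a copy of it at each point of a Poisson process of intensity $2^{-r}/(|A_r|\operatorname{vol}\mathcal C_{r,a})$, independently for all $r$ and $a$. Let $E_r$ be the set of sites covered by a plate with index $r$. Then $\mathbb P(j\in E_r)\le2^{-r}$.

A center in the region $\{n<\langle a,z\rangle\le n+1,\ |z^\perp|\le t_r/2\}$ covers all $j\in\mathcal I_{n_r}$ with $n<\langle a,j\rangle\le n+1$. These regions have volume $2^{-N}\operatorname{vol}\mathcal C_{r,a}$ and are disjoint for different $n$. By $(C_r)$, with probability at least $1-2^{-r}$, some $n\in\mathcal N_r$ has $|\Lambda_n\cap E_r|\ge\gamma|\Lambda_n|$. Let $n(r)$ be the first such $n$. Almost surely it exists for all large $r$.

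*Step 3: the field.* Let $r_j$ be the largest $r$ with $j\in E_r$, or $0$ if there is none. It is finite almost surely. Choose nondecreasing integers $M_r\ge r^22^r|\mathcal I_{n_r}|$, with $M_0=1$. Let $W_j=\lceil M_{r_j}Z_j\rceil$, where the $Z_j$ are i.i.d. uniform on $(0,1)$ and independent of the plates. Put $\Xi_j=(\mathbb 1_{\{j+u\in E_r\}})_{u,r}$. For a function $f$ with values in $\{0,1\}$, set
$$
X_j=(\Xi_j,W_j),\qquad Y_j=f(r_j,W_j).
$$
The feature can be coded as a real number. It determines the label, so $L^*=L_n^*=0$. Each $E_r$ is finitely dependent, so the stationary field $((\mathbb 1_{\{j\in E_r\}})_r,Z_j)$ is mixing in the sense of ergodic theory. Its factor $(X_j,Y_j)$ is therefore ergodic.

The sample $D_n$ contains $\Xi_0$, and so it determines all the sets $E_r$. For $j\in\Lambda_n$, the error probability at $j$ given $D_n$ is thus
$$
e_j=\frac1{M_{r_j}}\,\#\big\{1\le w\le M_{r_j}:\ g_n(j,(\Xi_j,w);D_n)\ne f(r_j,w)\big\}.
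$$

*Step 4: the choice of $f$.* Let the values of $f$ be independent fair bits, independent of everything else. Condition on $D_n$ and work on the event $\{n(r)=n\}$. At most $|\mathcal I_{n_r}|$ values of $f$ have been revealed, and the others are still independent fair bits. For $j\in\Lambda_n\cap E_r$ we have $r_j\ge r$. So $e_j$ has conditional mean at least $1/2-2^{-r}$ and conditional variance at most $1/M_r$.

By Chebyshev's inequality and a union bound, all these sites satisfy $e_j\ge1/2-2^{-r}-1/r$, except with probability at most $|\mathcal I_{n_r}|r^2/M_r\le2^{-r}$. The Borel–Cantelli lemma gives $\liminf_rL_{n(r)}\ge\gamma/2$ almost surely. By Fubini's theorem, the same holds for some deterministic $f$. Since $n(r)\ge r$, this and (13) complete the proof. □

Corollary 1 follows from Theorems 1 and 4 and the alternative for piecewise analytic bodies noted in Section 2.

## References

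1. M.-S. Ahmed, M. N'diaye, M. K. Attouch, and S. Dabo-Niang. $k$-nearest neighbors prediction and classification for spatial data. arXiv:1806.00385, 2018.
2. D. H. Bailey. *Sequential schemes for classifying and predicting ergodic processes.* PhD thesis, Stanford University, 1976.
3. G. Biau and B. Cadre. Nonparametric spatial prediction. *Stat. Inference Stoch. Process.*, 7:327–349, 2004.
4. J. Bourgain. Averages in the plane over convex curves and maximal operators. *J. Anal. Math.*, 47:69–85, 1986.
5. R. C. Bradley. A caution on mixing conditions for random fields. *Statist. Probab. Lett.*, 8:489–491, 1989.
6. A. P. Calderón. Ergodic theory and translation-invariant operators. *Proc. Nat. Acad. Sci. USA*, 59:349–353, 1968.
7. A. Cohen, N. Merhav, and T. Weissman. Scanning and sequential decision making for multidimensional data, Part I: the noiseless case. *IEEE Trans. Inform. Theory*, 53:3001–3020, 2007.
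8. A. A. Efros and T. K. Leung. Texture synthesis by non-parametric sampling. *Proc. IEEE Int. Conf. Computer Vision*, 1033–1038, 1999.
9. L. Györfi, G. Lugosi, and G. Morvai. A simple randomized algorithm for sequential prediction of ergodic time series. *IEEE Trans. Inform. Theory*, 45:2642–2650, 1999.
10. R. L. Jones. Ergodic averages on spheres. *J. Anal. Math.*, 61:29–45, 1993.
11. V. Klee. Some new results on smoothness and rotundity in normed linear spaces. *Math. Ann.*, 139:51–63, 1959.
12. U. Krengel. *Ergodic Theorems.* de Gruyter, Berlin, 1985.
13. M. T. Lacey. Ergodic averages on circles. *J. Anal. Math.*, 67:199–206, 1995.
14. E. Levina and P. J. Bickel. Texture synthesis and nonparametric resampling of random fields. *Ann. Statist.*, 34:1751–1773, 2006.
15. G. Mockenhaupt, A. Seeger, and C. D. Sogge. Local smoothing of Fourier integral operators and Carleson–Sjölin estimates. *J. Amer. Math. Soc.*, 6:65–130, 1993.
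16. G. Morvai, S. Yakowitz, and L. Györfi. Nonparametric inference for ergodic, stationary time series. *Ann. Statist.*, 24:370–379, 1996.
17. A. B. Nobel. Limits to classification and regression estimation from ergodic processes. *Ann. Statist.*, 27:262–273, 1999.
18. B. Ya. Ryabko. Prediction of random sequences and universal coding. *Probl. Inform. Transm.*, 24:87–96, 1988.
19. C. D. Sogge. Maximal operators associated to hypersurfaces with one nonvanishing principal curvature. In *Fourier Analysis and Partial Differential Equations*, 317–323. CRC Press, 1995.
20. E. M. Stein. Maximal functions: spherical means. *Proc. Nat. Acad. Sci. USA*, 73:2174–2175, 1976.
21. C. J. Stone. Consistent nonparametric regression. *Ann. Statist.*, 5:595–645, 1977.
22. R. Young. How many independent samples does a satellite image contain? Generalization bounds for spatially dependent data. arXiv:2610.08227, 2026.
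23. A. Younso. On the consistency of a new kernel rule for spatially dependent data. *Statist. Probab. Lett.*, 131:64–71, 2017.
24. A. Younso, Z. Kanaya, and N. Azhari. Consistency of the $k$-nearest neighbor classifier for spatially dependent data. Manuscript.
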